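# Exact Linear Programs for Network Diversion on Directed *s*-*t* Planar and Undirected Planar Graphs

Claude

*Autonomous unpublished manuscript*

The network-diversion problem asks for a cheapest set of edges whose deletion leaves an $s$-$t$ path but forces every such path across a given edge. The mixed-integer formulation of Cullenbine, Wood and Newman closes part of this problem's duality gap. We ask when a small linear program can close all of it. For nonnegative costs, we show that (a) directed $s$-$t$ planar graphs have an exact linear program of size $O(|E|)$, even if vertices may be deleted and the surviving path has a cost; (b) undirected planar graphs have an exact linear program of size $O(|E|^3)$ for edge deletion, with the direction of travel across the given edge prescribed; and (c) general acyclic digraphs have no exact linear program of polynomial size. The program in (a) is the dual of one minimum-cost flow problem. The program in (b) comes from a formulation with a single integer variable.

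**Keywords:** network diversion; minimal cut; planar graph; extended formulation; duality gap

## 1. INTRODUCTION

### 1.1. The Duality Gap in Network Diversion

In the network-diversion problem (ND) of Curet [8], an interdictor deletes edges of $G=(V,E)$ so that a network user can still travel from $s$ to $t$, but only across a *diversion edge* $e'=(i',j')$. We write DND and UND for the directed and undirected versions.

Curet's formulation $P_1$ selects a cut and a path that meet only at $e'$. Cullenbine et al. [7] strengthen it by splitting the path into two commodities, one for each shore of the cut. On their weighted grids, the resulting formulation $P_2^+$ closes 12–50% of the duality gap of $P_1$, on average, and solves four of the ten largest instances within an hour each.

How much of the remaining gap is unavoidable? Call a linear program (LP) *exact* for a network if its constraints do not depend on the costs and its value equals the optimal diversion cost for all nonnegative costs. We seek the networks that have small exact LPs.

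### 1.2. Results

In a directed $s$-$t$ planar graph, the path has a left side and a right side. We can therefore split the *cut* into two commodities as well. Theorem 1 shows that the resulting formulation, which still has linear size, is integral. It accommodates vertex deletion and arbitrary nonnegative path costs, including the path-length penalty used in [7]. By contrast, the integrality ratio of $P_2^+$ is unbounded on one $s$-$t$ planar graph with six vertices.

Left and right are undefined when $s$ and $t$ share no face. For edge deletion in undirected planar graphs, Theorem 2 nevertheless gives a formulation with one integer variable. Three LP solutions determine its optimum, and a disjunction converts it into one exact LP.

Theorem 1 covers the grid networks tested in [7]. Theorem 2 covers the star-mesh networks tested there whenever antiparallel edges have equal weights. We report no computational experiments.

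### 1.3. Existing Results for Planar Graphs

Cullenbine et al. [7, Corollary 6] state that DND is polynomially solvable on $s$-$t$ planar graphs, by finding a simple dual path that crosses $e'$. That argument has a gap, because such a path ensures only that both shores are connected when directions are ignored. For example, take the edges $(s,a)$, $(a,i')$, $(i',s)$, $(a,t)$ and $e'=(i',t)$. The shores $\{s,i'\}$ and $\{a,t\}$ are connected, but deleting the forward edge $(s,a)$ destroys every $s$-$t$ path. Also, the subroutine invoked, due to Schrijver [19], does not minimize length. Theorem 1 supplies a proof of the statement.

Bentert et al. [5] solve weighted planar UND in $O(|V|\log|V|)$ time when the user may cross $e'$ in either direction. Their method returns the cheaper direction, whereas [7] and this paper prescribe the direction. An earlier algorithm of Bentert et al. [4] can prescribe it, but is randomized and assumes unit weights. A preprint of Duan et al. [9] also announces a planar algorithm; the authors of [4] report that they could not verify it. None of these papers gives an exact LP. Kolman and Tiwary [14] give a linear-size formulation for the minimal cuts of undirected graphs with no $K_5-e$ minor, a class that excludes large grids.

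Colin de Verdière and Schrijver [6] find shortest disjoint paths between two faces of a planar digraph. Their paths share one length function and all run the same way. Our $s$-$t$ planar problem involves, in effect, two primal and two dual paths, with different costs and opposing directions.

### 1.4. Existing Techniques

We represent planar flows by face potentials, following Hassin [12] and Khuller et al. [13]. Schrijver [19] and Najar and Zabokritskiy [16] use related potentials to test for disjoint paths. Williams [21] couples a planar graph with its dual to obtain a linear-size model for spanning trees. Our formulations use the product inequalities of McCormick [15] and the cycle inequalities of Barahona and Mahjoub [3]. Lemma 2 is a planar case of a theorem of Gerards and Schrijver [11]. We give it a direct proof, which starts from a half-integral optimum in the manner of Nemhauser and Trotter [17].

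Section 2 gives definitions. Sections 3 and 4 treat the directed and undirected cases, Section 5 proves the lower bound, and Section 6 concludes.

## 2. PROBLEM DEFINITION

Graphs have no loops but may have parallel edges, and $s\ne t$. A *diversion path* is a simple $s$-$t$ path that traverses $e'$ from $i'$ to $j'$. A *plan* consists of a diversion path $D$, a set $E_D$ of edges not on $D$, and a set $V_D$ of vertices not on $D$, such that every $s$-$t$ path in $G-E_D-V_D$ contains $e'$. Its cost is

$$\sum_{e\in E_D}w_e+\sum_{i\in V_D}w_i+\sum_{e\in D\setminus\{e'\}}c_e ,$$

where $w\ge0$, $c\ge0$ and $w_{e'}=0$. DND and UND are the cases $V_D=\emptyset$, $c=0$, and $E_D$ is then a *diverting set*. Taking $c\equiv\varepsilon$ gives the path-length penalty of [7].

The graph $G$ is *$s$-$t$ planar* if it remains planar when an edge $(t,s)$ is added.

Consider a nonseparable plane graph with at least two edges, drawn on the sphere, with face set $F$. An oriented edge $e=(i,j)$ has distinct left and right faces $\ell(e)$ and $r(e)$. In any formula indexed by $e$, the symbols $i,j,\ell,r$ denote its tail, head and two faces.

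A *corner* is an incident pair $(i,f)\in V\times F$. The *corner graph* has node set $V\cup F$ and one edge for each corner. It is connected and plane. Its faces are the quadrilaterals $i,\ell,j,r$, one for each $e$.

The next fact is standard. It holds because the boundaries of all faces but one generate all cycles.

**Lemma 1.** *Let $\omega$ be an antisymmetric function on the oriented edges of a connected plane graph, with values in an abelian group. If $\omega$ sums to zero around every face, with at most one exception, then $\omega(u,v)=\phi_v-\phi_u$ for some node potentials $\phi$.*

The LP relaxation of $P_2^+$ has shore variables $\alpha_i\in[0,1]$, with $\alpha_s=\alpha_{i'}=0$ and $\alpha_t=\alpha_{j'}=1$, and cut variables $\beta_{ij}\ge\max\{0,\alpha_j-\alpha_i\}$. It sends a unit flow $y^S$ from $s$ to $i'$ and a unit flow $y^T$ from $j'$ to $t$, both avoiding $e'$. On every other edge, or antiparallel pair of edges, the cut and flow variables sum to at most 1. The outflows of $y^S$ and $y^T$ at vertex $i$ are at most $1-\alpha_i$ and $\alpha_i$, respectively.

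**Proposition 1.** *The integrality ratio of $P_2^+$ is unbounded on a fixed $s$-$t$ planar graph with six vertices.*

**Proof.** Join each of two vertices $a,b$ to each of $s,i',j',t$ by an edge of weight 1. Join $a$ to $b$ by an edge of weight $W$. Replace these edges by antiparallel pairs, and add $e'$.

Up to exchanging $a$ and $b$, the only diversion path is $s,a,i',j',b,t$. It requires the deletion of $(s,b)$, $(a,t)$, $(a,j')$, $(i',b)$ and $(a,b)$, at cost $W+4$. The relaxation can set $\alpha_a=\alpha_b=1/2$ and route half of each commodity through each of $a$ and $b$. Its interdiction cost is then 4. ∎

## 3. AN EXACT FORMULATION FOR DIRECTED *s*-*t* PLANAR GRAPHS

### 3.1. A Formulation with Two Cut Commodities, $P_3$

Embed $G^+=G+e''$, where $e''=(t,s)$ is a new edge. Every simple $s$-$t$ path lies in the block of $G^+$ that contains $e''$. If $e'$ is not in that block, no plan exists. Otherwise we discard the other blocks, so that $G^+$ is nonseparable. Faces and corners in this section are those of $G^+$.

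A diversion path and $e''$ form a directed cycle, which has a left side $L$ and a right side $R$. The cut has shores $S$ and $T$. The formulation records the shore and the side of each corner.

**Indices:**

- $e\in E_0=E\setminus\{e'\}$: ordinary edges
- $X\in\{S,T\}$: shores
- $Y\in\{L,R\}$: sides

**Variables** (all continuous):

- $\alpha_i$: 1 if vertex $i$ is in $T$
- $\pi_f$: 1 if face $f$ is on side $L$
- $\zeta_{if}$: the product $\alpha_i\pi_f$ at corner $(i,f)$
- $y^X_e$: 1 if the path uses $e$ within shore $X$
- $\beta^Y_e,\ \gamma^Y_i$: 1 if edge $e$, or vertex $i$, is deleted and lies on side $Y$

**Abbreviations:**

$$\lambda^{TL}_{if}=\zeta_{if},\quad \lambda^{TR}_{if}=\alpha_i-\zeta_{if},\quad \lambda^{SL}_{if}=\pi_f-\zeta_{if},\quad \lambda^{SR}_{if}=1-\alpha_i-\pi_f+\zeta_{if}.$$

**Formulation $P_3$:**

$$\min\ \sum_{e\in E_0}w_e(\beta^L_e+\beta^R_e)+\sum_{i\in V}w_i(\gamma^L_i+\gamma^R_i)+\sum_{e\in E_0}c_e(y^S_e+y^T_e) \tag{1}$$

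$$\text{s.t.}\quad y^X_e=\lambda^{XL}_{i\ell}-\lambda^{XL}_{ir}=\lambda^{XL}_{j\ell}-\lambda^{XL}_{jr}\qquad\forall\,e\in E_0,\ X \tag{2}$$

$$\beta^Y_e+\gamma^Y_j\ge\lambda^{TY}_{j\ell}-\lambda^{TY}_{i\ell}\qquad\forall\,e\in E_0,\ Y \tag{3}$$

$$\lambda^{SY}_{if}\ge0,\quad\lambda^{TY}_{if}\ge\gamma^Y_i\qquad\forall\text{ corners }(i,f),\ Y \tag{4}$$

$$\alpha_s=\alpha_{i'}=0,\quad\alpha_t=\alpha_{j'}=1,\quad\pi_{\ell(e)}=1,\ \ \pi_{r(e)}=0\quad\forall\,e\in\{e',e''\} \tag{5}$$

$$\beta,\gamma,y\ge0. \tag{6}$$

Constraints (2) split the path by shore, and constraints (3) split the cut by side. To make an edge or vertex undeletable, fix its two deletion variables at 0. All proofs in this section allow such fixings.

**Proposition 2.** *Every plan yields an integer solution of $P_3$ with the same cost. Every integer solution of $P_3$ yields a plan with no greater cost.*

**Proof.** Given a plan, let $S$ be the set of vertices reachable from $s$ in $G-E_D-V_D-e'$, and let $T=V\setminus S$. The part of $D$ before $e'$ lies in $S$. The part after $e'$ lies in $T$, because $t\notin S$. Take the sides of the cycle $D+e''$ and give all variables their stated meanings. Each deleted edge or vertex is off the cycle, so all of its faces are on one side. This gives (4), and (5) and (6) are clear.

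If $e\in E_0$ is off $D$, then $\pi_\ell=\pi_r$, and all three expressions in (2) vanish. If $e$ is on $D$, then $\pi_\ell=1$, $\pi_r=0$, and both ends of $e$ are in one shore. Again (2) holds.

The right side of (3) is positive only if $i\in S$, $j\in T$ and $\ell$ is on side $Y$. In that case $e\in E_D$ or $j\in V_D$, so (3) holds.

Conversely, take an integer solution. At each corner the four $\lambda$ values are nonnegative integers with sum 1. Hence $\alpha$ and $\pi$ are binary, and $\zeta_{if}=\alpha_i\pi_f$.

The values $\pi_{\ell(e)}-\pi_{r(e)}$ form a circulation in $G^+$. They equal 1 on $e'$ and $e''$, and equal $y^S_e+y^T_e\ge0$ on $E_0$. Thus $e''$ lies on a simple directed cycle whose edges all have value 1. Let $D$ be the rest of that cycle. For an ordinary edge of $D$, (2) gives $y^T_e=\alpha_i=\alpha_j$. Since $\alpha_s\ne\alpha_t$, the path $D$ contains $e'$.

Let $V_D=\{j:\gamma^L_j+\gamma^R_j\ge1\}$. By (4), $\pi$ is constant around each such vertex, so none is on $D$. Let $E_D$ consist of the ordinary edges with $\alpha_i=0$, $\alpha_j=1$ and $j\notin V_D$. None of them is on $D$. Summing (3) over $Y$ shows that each has $\beta^L_e+\beta^R_e\ge1$.

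Every $s$-$t$ path has an edge with $\alpha_i=0$ and $\alpha_j=1$. That edge is $e'$, belongs to $E_D$, or enters $V_D$. We therefore have a plan, and its cost is at most (1). ∎

### 3.2. Integrality of $P_3$

**Theorem 1.** *Let $G$ be directed and $s$-$t$ planar. Then $P_3$ has $O(|E|)$ variables and constraints, and its feasible region is an integral polyhedron, nonempty exactly when a plan exists. For nonnegative costs, $P_3$ is exact, and an optimal plan can be obtained from one minimum-cost flow problem with $O(|E|)$ nodes and arcs.*

**Proof.** The size bound holds because $G^+$ has $2|E|+2$ corners. We change variables so that every constraint bounds the difference of two variables by an integer.

For a vector $\zeta$ on the corners, define

$$\Delta_e\zeta=\zeta_{i\ell}-\zeta_{j\ell}+\zeta_{jr}-\zeta_{ir}.$$

If each corner is oriented from its vertex to its face, this is the clockwise sum of $\zeta$ around the quadrilateral of $e$. For either $X$, the second equation in (2) says precisely that $\Delta_e\zeta=0$. At the corners of $e'$ and $e''$, constraints (4)–(6) force $\zeta_{if}=\alpha_i\pi_f$. Hence $\Delta_{e'}\zeta=-1$ and $\Delta_{e''}\zeta=1$.

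In the dual of the corner graph, choose a simple path from the quadrilateral of $e'$ to that of $e''$. Set $\theta=\pm1$ on the corners that it crosses, according to the direction of crossing, and $\theta=0$ elsewhere. With the appropriate overall sign,

$$\Delta_{e'}\theta=-1,\qquad\Delta_{e''}\theta=1,\qquad\Delta_e\theta=0\quad\forall\,e\in E_0 .$$

By Lemma 1, every feasible $\zeta$ has the form

$$\zeta_{if}=p_f-u_i+\theta_{if}$$

for some real $p$ and $u$. Conversely, every $\zeta$ of this form satisfies the second equation in (2).

Introduce further variables $q,v,u',v',m^L,m^R$ by writing

$$\pi_f=p_f-q_f,\qquad\alpha_i=v_i-u_i,\qquad\gamma^L_i=u'_i-u_i,\qquad\gamma^R_i=v_i-v'_i,$$

$$\beta^L_e=m^L_e-u'_j,\qquad\beta^R_e=m^R_e-v_i .$$

Constraints (5), and all bounds on $\beta$ and $\gamma$, now have the required form. Constraints (4) become

$$u_i-q_f\ge\theta_{if},\qquad q_f-v_i\ge-\theta_{if}-1,\qquad p_f-u'_i\ge-\theta_{if},\qquad v'_i-p_f\ge\theta_{if}.$$

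Constraints (3) become

$$m^L_e-u_i\ge\theta_{j\ell}-\theta_{i\ell},\qquad m^R_e-v'_j\ge\theta_{i\ell}-\theta_{j\ell}.$$

Finally, the first equation in (2) defines $y$, and its nonnegativity reads

$$y^T_e=p_\ell-p_r+\theta_{i\ell}-\theta_{ir}\ge0,\qquad y^S_e=q_r-q_\ell-\theta_{i\ell}+\theta_{ir}\ge0 .$$

The new constraint matrix is the arc-node incidence matrix of a digraph, so it is totally unimodular. The right-hand sides are integers. The feasible region of $P_3$ is the image of this integral polyhedron under an affine map with integer coefficients, and is therefore integral. Proposition 2 now gives the claims on feasibility and exactness.

The LP dual of the new system is an uncapacitated minimum-cost flow problem, with one node for each variable and one arc for each inequality. Its arc costs are integers. Shortest-path distances in the residual network of an optimal flow thus provide an integer optimum of $P_3$, and hence an optimal plan. ∎

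Orlin [18] solves an uncapacitated problem with $n$ nodes and $m$ arcs in $O(n\log n\,(m+n\log n))$ time. This gives:

**Corollary 1.** *For nonnegative costs, an optimal plan in a directed $s$-$t$ planar graph can be found in $O(|E|^2\log^2|E|)$ time.*

The vertex-deletion problem VUND asks for a minimum-weight vertex set in an undirected graph whose deletion leaves an $s$-$t$ path but forces every such path through a given vertex $v^*\notin\{s,t\}$. It is strongly NP-complete in general [7].

**Corollary 2.** *For nonnegative weights, VUND on an $s$-$t$ planar graph reduces to $\deg(v^*)$ minimum-cost flow problems of size $O(|E|)$.*

**Proof.** Replace each edge by two undeletable antiparallel edges. For each edge entering $v^*$ in turn, remove the other entering edges and take that edge as $e'$. The $s$-$t$ paths that avoid $e'$ are then exactly those that avoid $v^*$. Apply Theorem 1 and keep the best result. ∎

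## 4. AN EXACT FORMULATION FOR UNDIRECTED PLANAR GRAPHS

### 4.1. A Formulation with One Integer Variable, $P_4$

Now let $G$ be undirected and planar, and consider UND. In polynomial time we can find a diversion path or show that none exists (Shiloach [20]), so assume that one exists.

Every $s$-$t$ path enters the block containing $e'$ at the same vertex and leaves it at the same vertex. Replace $G$ by that block, and $s,t$ by those two vertices. Unless $e'$ is the only edge left, which is a trivial case, the notation of Section 2 applies to $G$.

Fix a diversion path $Q$ as a reference path, and let $Q_S$ be its part from $s$ to $i'$. Orient $Q$ from $s$ to $t$ and the other edges arbitrarily. Let $K$ be the plane graph on $V\cup F$ whose edges are the edges of $G$ together with the corners.

A labeling $(\alpha,\pi)\in\{0,1\}^V\times\{0,1\}^F$ defines a *cut vector* $x$ of $K$, with $x_e=|\alpha_i-\alpha_j|$ and $x_{if}=|\alpha_i-\pi_f|$. For a cut vector and $f\in\{\ell,r\}$,

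$$x_{if}-x_{jf}=(\alpha_i-\alpha_j)(1-2\pi_f). \tag{7}$$

As before, $\alpha$ will describe the shores. The labels $\pi$ will describe how the diversion path differs from $Q$.

**Variables:**

- $x_a$: a continuous variable for each edge $a$ of $K$
- $k$: the signed number of times that the cut crosses $Q_S$

**Formulation $P_4$:**

$$\min\ \sum_{e\in E}w_ex_e$$

$$\text{s.t.}\quad\sum_{a\in O}(1-x_a)+\sum_{a\in Z\setminus O}x_a\ge1\qquad\forall\text{ cycles }Z\text{ of }K,\ O\subseteq Z,\ |O|\text{ odd} \tag{8}$$

$$x_{i\ell}-x_{j\ell}=x_{ir}-x_{jr}\qquad\forall\,e\in E\setminus Q \tag{9}$$

$$x_{i\ell}-x_{j\ell}=x_{jr}-x_{ir}\qquad\forall\,e\in Q\setminus\{e'\} \tag{10}$$

$$x_{i'f}=0,\quad x_{j'f}=1\qquad\forall\,f\in\{\ell(e'),r(e')\} \tag{11}$$

$$\sum_{e\in Q_S}(x_{i\ell}-x_{j\ell})=k \tag{12}$$

$$0\le x\le1,\qquad k\text{ an even integer}.$$

Write $P_4(k)$ for the LP obtained by fixing $k$ at any real value.

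**Proposition 3.** *The minimum weight of a diverting set equals the minimum cost of a solution of $P_4$ in which $x$ is binary.*

**Proof.** A binary $x$ satisfies (8) exactly when it has an even number of ones on every cycle, that is, when it is a cut vector. For a cut vector, (7) shows that the left side of (12) has the parity of $\alpha_s-\alpha_{i'}$.

Take a diverting set $E_D$ with surviving path $D$. Let $\alpha=0$ precisely on the vertices reachable from $s$ in $G-E_D-e'$. The symmetric difference $D\triangle Q$ has even degree at every vertex. Hence we can choose $\pi$ so that $\pi_\ell\ne\pi_r$ precisely on $D\triangle Q$, and so that $\pi=0$ on both faces of $e'$.

An edge $e\ne e'$ with $\alpha_i\ne\alpha_j$ belongs to $E_D$ and is off $D$. For such an edge, $\pi_\ell\ne\pi_r$ if and only if $e\in Q$. By (7), the cut vector of $(\alpha,\pi)$ satisfies (9)–(11). It has even $k$ and costs at most $w(E_D)$.

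Conversely, take a feasible cut vector, labeled so that $\alpha_{i'}=0$. By (11), $\alpha_{j'}=1$ and $\pi=0$ on both faces of $e'$. Since $k$ is even, $\alpha_s=0$. The edge set

$$J=Q\,\triangle\,\{e:\pi_\ell\ne\pi_r\}$$

contains $e'$ and has odd degree exactly at $s$ and $t$. By (7), (9) and (10), every other edge of $J$ has $\alpha_i=\alpha_j$. Summing $\alpha_i+\alpha_j$ over $J$ shows that $\alpha_s+\alpha_t$ is odd, so $\alpha_t=1$.

The set $J$ contains a simple $s$-$t$ path, which must traverse $e'$ from $i'$ to $j'$. Thus $\{e\ne e':x_e=1\}$ is a diverting set. ∎

### 4.2. A Rounding Lemma

Consider a system $Az\le b$ in which $b$ is integral and each row has one or two nonzero coefficients, all equal to $\pm1$. Its *constraint graph* $H$ has a node for each variable and an edge for each two-variable row. Call an edge *like-signed* if its two coefficients are equal. In an embedding of $H$, call a face *odd* if its boundary walk has an odd number of like-signed edges. Let $\sigma_a(z)$ be the slack of row $a$, and let $b(Z)=\sum_{a\in Z}b_a$.

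**Lemma 2.** *Suppose that $H$ is connected and plane, that it has at most two odd faces, and that some row has only one variable. Let $\bar z$ be a feasible point such that*

$$\sum_{a\in Z}\sigma_a(\bar z)\ge1\quad\text{for every cycle $Z$ of $H$ with $b(Z)$ odd}. \tag{13}$$

*If $d^\top z$ is bounded below on the feasible region, then some feasible integer point $\hat z$ has $d^\top\hat z\le d^\top\bar z$.*

**Proof.** *Step 1: a half-integral optimum.* Connectivity and the one-variable row imply that $A$ has full column rank. Hence some extreme point $z^*$ minimizes $d^\top z$.

Consider a component of the graph formed by the rows tight at $z^*$. It has either a tight one-variable row or a cycle with an odd number of like-signed edges, since otherwise $z^*$ could be perturbed in both directions on that component. In either case $2z^*$ is integral at one node, and therefore throughout the component.

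Let $U$ be the set of variables that are fractional at $z^*$. A tight row has either two variables in $U$ or none. Let $H^*$ consist of the tight rows of the first kind. By LP duality, there are multipliers $\mu_a\ge0$ such that

$$d^\top z=d^\top z^*+\sum_{a\text{ tight at }z^*}\mu_a\sigma_a(z)\qquad\text{for all }z. \tag{14}$$

Let $Z$ be a cycle of $H^*$, and sum its rows at $z^*$. A node contributes an odd integer if its two coefficients agree, and 0 otherwise. Multiplying all $2|Z|$ coefficients, first by nodes and then by rows, shows that the number of such nodes has the parity of the number of like-signed edges. Thus (13) applies to every cycle of $H^*$ that has an odd number of like-signed edges.

*Step 2: placing the nodes on a circle.* The number of odd faces is even. Suppose that there are two. In the dual of $H$, give capacity $\sigma_a(\bar z)$ to each edge $a$ of $H^*$, and capacity 1 to every other edge. A minimal dual cut between the odd faces is a cycle of $H$ with an odd number of like-signed edges. By Step 1, its capacity is at least 1. Hence a unit dual flow joins the two odd faces. If there are no odd faces, use the zero flow.

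Let $\omega(u,v)$ be the net flow across edge $a=uv$ from left to right. Let $\kappa_a=1$ if $a$ is like-signed, and $\kappa_a=0$ otherwise. Modulo 2, the function $\omega+\kappa$ is antisymmetric and sums to zero around every face. Lemma 1 gives $\phi_v\in\mathbb R/2\mathbb Z$ such that, for every edge $a=uv$ of $H^*$,

$$\phi_v\equiv\phi_u+\omega(u,v)+\kappa_a\pmod 2,\qquad|\omega(u,v)|\le\sigma_a(\bar z). \tag{15}$$

*Step 3: rounding.* Let $\Lambda(\phi)=\frac12-\operatorname{dist}(\phi,2\mathbb Z)$. This function is 1-Lipschitz, and $\Lambda(\phi+1)=-\Lambda(\phi)$. Choose $\tau$ uniformly from $\mathbb R/2\mathbb Z$. For $v\in U$, put

$$\delta_v=\bar z_v-z^*_v,\qquad\psi_v=\delta_v+\Lambda(\tau+\phi_v),\qquad\hat z_v=z^*_v+\tfrac12\operatorname{sign}\psi_v .$$

For $v\notin U$, put $\hat z_v=z^*_v$. With probability 1, no $\psi_v$ vanishes, and $\hat z$ is integral.

A row that is not tight at $z^*$ has slack at least $1/2$ for each of its variables in $U$, so $\hat z$ satisfies it. A tight row outside $H^*$ remains tight. Now take a row $a$ of $H^*$, with coefficients $A_u$ and $A_v$. We have $A_u\delta_u+A_v\delta_v=-\sigma_a(\bar z)$, and (15) gives

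$$A_v\Lambda(\tau+\phi_v)=-A_u\Lambda\big(\tau+\phi_u+\omega(u,v)\big).$$

Consequently,

$$A_u\psi_u+A_v\psi_v\le-\sigma_a(\bar z)+|\omega(u,v)|\le0 .$$

The two terms on the left are not both positive, so $\hat z$ satisfies row $a$. Thus $\hat z$ is feasible.

Let $C(\delta)$ be the point of $[-\frac12,\frac12]$ nearest to $\delta$. Because $\Lambda(\tau+\phi_v)$ is uniform on that interval, $\mathbb E[\hat z_v-z^*_v]=C(\delta_v)$. The function $C$ is odd and 1-Lipschitz, so for $a$ in $H^*$,

$$\mathbb E[\sigma_a(\hat z)]=C(-A_u\delta_u)-C(A_v\delta_v)\le\sigma_a(\bar z).$$

By (14), $\mathbb E[d^\top\hat z]\le d^\top\bar z$. ∎

The point $\hat z$ takes only $O(|U|+1)$ values as $\tau$ varies. It can therefore be found deterministically, using one LP and one maximum-flow computation.

### 4.3. Exactness of $P_4$

**Theorem 2.** *Let $G$ be undirected and planar, and let $w\ge0$. For every integer $k$, the linear program $P_4(k)$ is infeasible or has a binary optimal solution. Hence $P_4$ solves UND with $k$ as its only integer variable.*

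**Proof.** Let $x$ be feasible for $P_4(k)$. We transform it into a point to which Lemma 2 applies.

*Step 1: potentials.* Let $\alpha^\circ=0$ on the vertices of $Q_S$ and $\alpha^\circ=1$ elsewhere. Put $\eta_{if}=x_{if}-\alpha^\circ_i$. Then $\eta$ satisfies (9) and (10). It vanishes at the corners of $e'$, so it satisfies the equation in (10) for $e'$ as well.

In the corner graph, split each interior vertex of $Q$ into two copies. One retains the corners to the left of $Q$, and the other those to the right. The result is connected: every copy retains a corner, and, since $Q$ contains no cycle, the edges outside $Q$ connect all faces in the dual of $G$. The quadrilaterals of $Q$ merge into one face, and the other quadrilaterals are unchanged.

By (9) and Lemma 1, each $\eta_{if}$ is the potential of the appropriate copy of $i$ minus a face potential $g_f$. Let $h_i$ be the potential of the left or only copy, normalized so that $h_s=0$. Let $h'_i$ be the potential of the right copy, with $h'_s=h_s$ and $h'_t=h_t$.

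The equations in (10) say that $h_i+h'_i$ is constant along $Q$. Thus $h'_i=-h_i$ on $Q$, and $h_t=0$. Put $\nu_{if}=-1$ if $i$ is an interior vertex of $Q$ and $(i,f)$ is to the right of $Q$, and put $\nu_{if}=1$ otherwise. Then

$$x_{if}=\nu_{if}h_i-g_f+\alpha^\circ_i, \tag{16}$$

and (11) and (12) give

$$h_s=h_t=0,\qquad h_{i'}=h_{j'}=g_{\ell(e')}=-k,\qquad g_{r(e')}=k. \tag{17}$$

Conversely, substitution shows that (16) and (17) imply (9)–(12).

For each $e\in E$, define $m_e$ by

$$x_e=(m_e-\nu_{i\ell}h_i-\alpha^\circ_i)+(m_e-\nu_{j\ell}h_j-\alpha^\circ_j). \tag{18}$$

Both bracketed terms are nonnegative exactly when $x_e\ge|x_{i\ell}-x_{j\ell}|$. That inequality follows from (8) for the triangle $i,j,\ell$.

Let $\Sigma$ be the following system in $(h,g,m)$:

1. the right side of (16) lies in $[0,1]$ for each corner;
2. both bracketed terms in (18) are nonnegative for each edge;
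3. equations (17) hold, written as one-variable inequalities.

Our point satisfies $\Sigma$. By (18), the objective $\sum w_ex_e$ is an affine function that is nonnegative on $\Sigma$.

*Step 2: the hypotheses of Lemma 2.* The constraint graph $H$ of $\Sigma$ is obtained from $K$ by doubling each corner and subdividing each $e\in E$ with the node $m_e$. It is connected and plane, and a row is like-signed exactly when the $\nu$ that occurs in it equals $-1$.

The faces of $H$ are the digons formed by doubled corners, which are not odd, and the cycles $i,m_e,j,f$ for $f\in\{\ell,r\}$. Such a cycle is odd exactly when

$$(\nu_{i\ell}\nu_{if})(\nu_{j\ell}\nu_{jf})=-1 .$$

The first factor is $-1$ exactly when $f=r$, $e\in Q$, and $i$ is interior to $Q$. The same holds for the second factor and $j$. Thus an odd face can occur only to the right of the first or last edge of $Q$, and there are at most two.

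We next verify (13). The two rows of a corner have slacks $x_{if}$ and $1-x_{if}$, so a digon has total slack 1. The two rows at $m_e$ have total slack $x_e$. Any other cycle $Z'$ of $H$ therefore traces a cycle $Z$ of $K$, and its total slack is the left side of (8) for some $O\subseteq Z$.

At any integer point, the total slack of $Z'$ has the parity of $b(Z')$, because each variable has total coefficient $0$ or $\pm2$. Evaluate it at $h=0$, $g=0$, $m_e=\max\{\alpha^\circ_i,\alpha^\circ_j\}$; this point need not satisfy (17). There, (16) and (18) give the cut vector of $(\alpha^\circ,0)$, which has an even number of ones on $Z$. Hence $b(Z')\equiv|O|\pmod2$, and (8) implies (13).

*Step 3: recovering a cut vector.* Lemma 2 gives an integer solution of $\Sigma$ with no greater cost. Define a new $x$ from it by (16) and (18). Its corner values are binary and satisfy (9)–(12).

Put $\alpha_i=(h_i+\alpha^\circ_i)\bmod2$ and $\pi_f=g_f\bmod2$. Then $x_{if}=|\alpha_i-\pi_f|$, and

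$$x_e\ge|x_{i\ell}-x_{j\ell}|=|\alpha_i-\alpha_j| .$$

Lowering each $x_e$ to this bound produces a cut vector that is feasible for $P_4(k)$, at no greater cost. The last assertion follows from Proposition 3. ∎

**Corollary 3.** *With nonnegative weights, UND on a planar graph has an exact LP with $O(|E|^3)$ variables and constraints. Its optimal value can also be found by solving three LPs of size $O(|E|^2)$, and an optimal diverting set can be found in deterministic polynomial time.*

**Proof.** The cycle inequalities have a standard compact form; see Barahona [2]. For each node $v$ of $K$, introduce variables $\rho^v_{u,q}$, for all nodes $u$ and $q\in\{0,1\}$. Require $\rho^v_{v,0}=0$ and $\rho^v_{v,1}\ge1$. For both orientations of each edge $a=uu'$, require

$$\rho^v_{u',q}\le\rho^v_{u,q}+x_a,\qquad\rho^v_{u',1-q}\le\rho^v_{u,q}+1-x_a .$$

Summing these constraints around a cycle gives (8). Conversely, if (8) holds and $0\le x\le1$, shortest-path distances from $(v,0)$ satisfy them. Thus $P_4(k)$ can be written with size $O(|E|^2)$.

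By (12), only values $|k|<|V|$ are feasible. Following Balas [1], take one copy of $P_4(k)$ for each such even $k$. Multiply the constant terms of copy $k$ by a variable $\mu_k\ge0$, impose $\sum_k\mu_k=1$, and let $x$ be the sum of the copies. This LP has size $O(|E|^3)$, and its value is the least of the values of the copies. It is exact by Theorem 2.

Finally, the value of $P_4(k)$ is a convex function of real $k$. One LP, with $k$ continuous, finds a minimizer $\bar k$. An optimal even value is then $2\lfloor\bar k/2\rfloor$ or $2\lfloor\bar k/2\rfloor+2$, and two more LPs decide between them. The constructive proof of Lemma 2 recovers a diverting set. ∎

## 5. LIMITS ON EXACT FORMULATIONS

Some restriction on topology is necessary, whether or not P = NP. This follows by combining the vertex-cover reduction of [7] with a theorem of Fiorini et al. [10]: there are $n$-vertex graphs for which every extended formulation of the stable-set polytope has $2^{\Omega(\sqrt n)}$ inequalities.

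**Proposition 4.** *There are acyclic instances of DND, with $e'$ incident into $t$, for which every exact LP with objective $\sum_e w_e\beta_e$ has $2^{\Omega(|E|^{1/4})}$ inequalities.*

**Proof.** Let $\bar G$ be one of the graphs above. The network of [7, Theorem 2] has a two-vertex layer for each edge of $\bar G$. All forward edges are present from $s$ to the first layer, between consecutive layers, and from the last layer to $i'$. The two vertices of a layer send *split edges* to the respective ends of the corresponding edge of $\bar G$. Each vertex of $\bar G$ sends a *main edge* to $t$, and $e'=(i',t)$. Thus $|E|=O(n^2)$.

A diversion path visits one vertex in every layer. Hence a set of main edges can be completed to a diverting set, by adding only forward edges, exactly when it corresponds to a vertex cover of $\bar G$.

Project an exact LP onto $\beta$ and add the nonnegative orthant. By exactness for all $w\ge0$, the result is the convex hull of the diverting sets plus that orthant. Now impose $\beta=0$ on split edges and $\beta\le1$ on main edges, and project onto the main edges. This yields the vertex-cover polytope of $\bar G$, which is affinely equivalent to its stable-set polytope. Only $O(|E|)$ inequalities have been added, so the bound follows. ∎

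TABLE 1. Sizes of exact LPs for network diversion with nonnegative costs.

| Networks | Costs allowed | Size |
|---|---|---|
| Directed, $s$-$t$ planar | Edges, vertices, path | $O(\lvert E\rvert)$ |
| Undirected, planar | Edges | $O(\lvert E\rvert^3)$ |
| Directed, acyclic | Edges | $2^{\Omega(\lvert E\rvert^{1/4})}$ in the worst case |

## 6. CONCLUSIONS

On directed $s$-$t$ planar networks, the duality gap left by $P_2^+$ can be removed at the price of a constant factor in model size. Once the path is split by shore and the cut by side, the model is the dual of a network-flow problem. On undirected planar networks with edge costs, one integer variable suffices, and it can be eliminated at polynomial cost.

The proof of Theorem 2 needs an edge's weight to be the same in both directions. We have not determined whether planar networks with two-way edges of unequal weights have exact LPs of polynomial size. Nor have we determined whether the cubic bound of Corollary 3 can be made linear.
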